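# Integrality gaps and additive approximation for the berth allocation problem with tides

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *berth allocation problem with tides*, $n$ ships, all available from the outset, are served at $m$ identical berths. Every ship must enter and leave during high-tide periods common to all ships. For arbitrary periods, the minimum makespan cannot be approximated within any constant factor unless P = NP, even if $m=1$. We show that a few spare berths remove this obstacle. A schedule finishing no later than the best $m$-berth schedule can be computed deterministically with $m+O(\log(m+1))$ berths in polynomial time, and with $m+2$ berths in time $2^{\mathrm{poly}(m)}$ times a polynomial. The first guarantee matches the best one known for bin packing, which is the case of a single period.

We also study the time-indexed and configuration relaxations. If either is feasible for $m$ berths and a given deadline, then $m+\log^* n+O(\log(m+1))$ berths meet that deadline. For every fixed $m\ge2$ this is asymptotically exact: there are instances, with very irregular tides, whose configuration bound tends to $1$ and which need $(1-o(1))\log^* n$ berths.

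*Keywords:* berth allocation problem; tides; integrality gap; approximation algorithms; bin packing

## 1. Introduction

The *berth allocation problem* asks where and when the ships calling at a port should be served [1]. In many ports, loaded ships can move only at high tide. Integer programming models with such restrictions have been tightened and tested computationally, for example by Ernst et al. [7]. Marenco [12] isolated this feature in the *berth allocation problem with tides* (BAPT), a static problem with identical berths and a makespan objective. He asked how tides affect integer programming models and whether these models can be reinforced, and he found facets of a natural formulation. Related restrictions have been studied on a single machine as operator non-availability periods [14]. We know of no earlier worst-case analysis of the number of berths that tides force a relaxation or an algorithm to lose.

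With one high-tide period, meeting a deadline is bin packing. There, $m+O(\log^2 m)$ bins [11] and even $m+O(\log m)$ bins [9] can be achieved in polynomial time, where $m$ is the rounded-up value of the configuration relaxation. One extra bin suffices in fixed-parameter time [10]. These arguments reorder the items of a bin and treat small items as volume, and tides permit neither step. On the other side lies machine minimization with individual release times and deadlines. Its time-indexed relaxation has gap $\Theta(\log n/\log\log n)$ [4], and the best approximation factor we know of is $O((\log n/\log\log n)^{1/3})$ [17].

In this work we show that arbitrary tides preserve the best known polynomial-time guarantee for bin packing, although they make the ratio between the optimum and the standard relaxations unbounded. Section 2 states the problem and two relaxations. In Section 3 we prove that both underestimate the number of berths by at most $\log^* n+O(\log(m+1))$, and that the first term is needed, with leading constant one. In Section 4 we remove that term algorithmically, attaining the optimal makespan with $O(\log(m+1))$ spare berths, or with two spare berths when $m$ is fixed.

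## 2. The berth allocation problem with tides

An instance $\mathcal I$ consists of ships $N=\{1,\dots,n\}$ with attention times $a_1\ge\dots\ge a_n>0$, a number $m\le n$ of berths, and an increasing list of disjoint high-tide periods $[s_t,e_t]$, $t=1,\dots,p$. The data are rational, and $|\mathcal I|$ is their encoding length. Logarithms are binary, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$.

Fix a deadline $z$. A *stay* with *label* $i$ is an interval $(l,r]$, marked with the ship $i$, such that $l$ and $r$ lie in high-tide periods and $l+a_i\le r\le z$. As in [12], a ship may thus wait at its berth. A *schedule* gives each ship a stay and a berth, so that stays at the same berth are disjoint. Let $\mathrm{opt}(z)$ be the least number of berths in a schedule. BAPT asks for the least $z$ with $\mathrm{opt}(z)\le m$.

A *plan* $x$ assigns nonnegative weights to finitely many stays. We write

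- $L_x(\tau)$ for the total weight of the stays containing the time $\tau$;
- $x[j]$ for the total weight of the stays with label at most $j$;
- $x|_S$ for the restriction of $x$ to labels in $S$.

The *load* of $x$ is $\max_\tau L_x(\tau)$. The plan *serves* $S\subseteq N$ if each label in $S$ has total weight one and all other labels have weight zero. A range of labels such as $(k,k']$ consists of integers.

The value of the *time-indexed relaxation* is

$$\lambda(z)=\inf\{\text{load of }x:\ x\text{ serves }N\}. \tag{1}$$

A *configuration* is a set of ships that one berth can serve by time $z$. The value of the *configuration relaxation* is

$$\gamma(z)=\min\Big\{\sum_C u_C:\ \sum_{C\ni i}u_C\ge1\ \ \forall i\in N,\ \ u\ge0\Big\}, \tag{2}$$

where $C$ ranges over the configurations. Relaxation (2) incorporates every inequality valid for a single berth. Fixing stays for each configuration and discarding excess weight shows that $\lambda(z)\le\gamma(z)\le\mathrm{opt}(z)$.

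We use two elementary operations.

*Coloring.* An integral plan of load at most $q$ that serves $N$ gives a schedule on $q$ berths. Take the stays in order of left endpoint and send each to a free berth.

*Relabeling* (as in [8]). If $x[j]\ge j-k$ for all $j\in(k,k']$, then some plan $x'$ serves $(k,k']$, satisfies $L_{x'}\le L_x$, and is integral if $x$ is. To obtain it, list the weight of $x$ by increasing label, give its $(j-k)$-th unit to ship $j$, and discard the rest. That unit consists of stays with labels at most $j$, which are long enough for $j$.

The following routine reduction explains why we measure errors in berths.

**Proposition 1.** *For every fixed $m\ge1$, it is NP-hard to decide whether $\mathrm{opt}(z)\le m$, and to approximate the minimum makespan within any constant factor $\rho$.*

*Proof.* Take a 3-Partition instance: $3q$ numbers in $(B/4,B/2)$ with sum $qB$. Use the periods $[(3t-3)B,(3t-2)B]$, $t=1,\dots,q$, and set $z=(3q-2)B$. Create one ship per number, $q-1$ ships of attention time $2B$, and $m-1$ ships of attention time $z$.

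The last $m-1$ ships each fill a berth. The others have total attention time $z$, so they must share the remaining berth without idling or waiting. Each low-tide gap is then exactly the stay of a ship of attention time $2B$. Hence the deadline can be met if and only if the numbers fill the $q$ periods exactly. For the second claim, add a period starting after $\rho z$ and long enough for all ships. ∎

## 3. Strength of the relaxations

Throughout this section, let

$$\varepsilon=\frac1{6m},\qquad A=2^{28}m^5.$$

When a plan is given as input, its encoding length counts toward the input size.

Our main rounding step makes all but polylogarithmically many ships integral, for fixed $m$. It adds a small surplus to the plan and then rounds the load up pointwise.

**Proposition 2.** *Let $x$ serve $N$ with load at most $m+\frac12$. Let $2\le k'\le n$, and suppose that $k=A\lceil\log k'\rceil^2$ is less than $k'$. Put*

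$$v=x|_{(k,k']}+\varepsilon\,x|_{(k/2,k']}.$$

*In polynomial time we can find an integral plan $y$ serving $(k,k']$ with $L_y(\tau)\le\lceil L_v(\tau)\rceil$ for all $\tau$.*

*Proof.* Let $h=\lceil\log k'\rceil$. The load of $v$ is at most $2m$, and

$$j-k+\varepsilon j/2\ \le\ v[j]\ \le\ 2j\qquad(k\le j\le k'). \tag{3}$$

Set $j_0=k$ and $j_{u+1}=j_u+\lceil\varepsilon j_u/4\rceil$, and call the terms not exceeding $k'$ *checkpoints*. Since $\log(1+\varepsilon/4)\ge\varepsilon/4$ and $k\ge2$, there are at most $K=4h/\varepsilon$ checkpoints.

It suffices to find an integral $y$ with $L_y\le\lceil L_v\rceil$ and

$$y[j]\ge v[j]-\varepsilon j/4\quad\text{at every checkpoint }j. \tag{4}$$

Indeed, let $j\in(k,k']$ and let $j_u$ be the last checkpoint not exceeding $j$. Then (3) and (4) give $y[j]\ge j_u-k+\varepsilon j_u/4\ge j-k$, so relabeling finishes the proof.

Give a stay with label $i$ the *mass* $1/i$, and let $w(y)$ be the weighted total mass of a plan $y$. Then $y[j]\le j\,w(y)$ for every plan, and $w(v)\le2\sum_{i=2}^{k'}1/i\le2h$. Set

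$$\Delta=\frac{\varepsilon}{12K}=\frac{\varepsilon^2}{48h},\qquad \delta=\frac{\varepsilon\Delta}{48}=\frac{\varepsilon^3}{2304h}.$$

Each stay of $v$ has mass less than $2/k\le\Delta/2$. We obtain $y$ in three steps, each losing at most $\varepsilon j/12$ at a checkpoint $j$.

*Step 1: cutting the horizon.* Scan time from left to right. Place a cut at $\tau$ as soon as the stays of $v$ ending after the previous cut, and no later than $\tau$, have weighted mass greater than $\delta$. There are at most $2h/\delta$ cuts. Delete all stays containing a cut. The deleted weight is at most

$$2m\cdot\frac{2h}{\delta}=\frac{9216\,mh^2}{\varepsilon^3}\le\frac{\varepsilon k}{12},$$

because $12\cdot9216\cdot6^4<2^{28}$. The cuts divide the line into open *cells*. Each remaining stay lies in one cell, and the part $v^C$ remaining in a cell $C$ has mass at most $\delta$.

*Step 2: decomposing each cell.* Consider the polytope of plans supported on the stays of $v^C$ and satisfying $L_y\le\lceil L_v\rceil$. With rows in time order, every column of its load matrix has consecutive ones. The matrix is therefore totally unimodular, and the polytope is integral. Write $v^C$ as a convex combination of polynomially many integral points.

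Call an integral point of this polytope *light* if its mass is at most $\Delta$. Any integral point $y$ is a sum of at most $1+2w(y)/\Delta$ light points: collect its stays one at a time, and close a part when its mass reaches $\Delta/2$. Hence $v^C$ is a nonnegative combination of light points with coefficient sum at most $1+2\delta/\Delta=1+\varepsilon/24$.

The zero plan is light, so $(1-\varepsilon/24)v^C$ is a convex combination of light points. By (3), applying this scaling in all cells loses at most $\varepsilon j/12$ at a checkpoint $j$.

*Step 3: choosing one point per cell.* We use the Shapley–Folkman argument [16]. Regard the coefficients of these convex combinations as nonnegative variables. Impose one equation per cell, making its coefficients sum to one. Impose one equation per checkpoint $j$, preserving the total weight of labels at most $j$.

In a basic feasible solution, the number of positive variables is at most the number of cells plus $K$. Thus all but at most $K$ cells select a single light point. Let $y$ be the sum of these selected points. Each discarded cell has mass at most $\Delta$, so the loss at $j$ is at most $K\Delta j=\varepsilon j/12$.

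This proves (4). Since the cells are disjoint, $L_y\le\lceil L_v\rceil$. ∎

To iterate this step, set $k_0=n$ and

$$k_{u+1}=A\lceil\log k_u\rceil^2\quad\text{as long as }k_u>2A^3. \tag{5}$$

If $\lceil\log k_u\rceil\le A$, then $k_{u+1}\le A^3$. Otherwise $k_u>2^A$ and $k_{u+1}\le\lceil\log k_u\rceil^3$. In both cases $k_{u+1}\le k_u/2$, so the sequence ends at some $k_J\le2A^3$.

**Proposition 3.** *We have $J\le\log^* n$. Moreover, let $x$ serve $N$ with load at most $m+\frac12$, and let $0\le d\le J$. In polynomial time we can find a plan serving $N$ that agrees with $x$ on labels at most $k_d$, is integral on all other labels, and has load less than $m+d+1$.*

*Proof.* Let $t_0=n$ and $t_{u+1}=\log t_u$. We claim that $k_u\le(6t_u)^3$ for $u<J$. Since $k_u>2A^3$, this inequality also gives $t_u>8$. The case $u=0$ is clear. If $u+1<J$, then $k_{u+1}>2A^3$, and therefore

$$k_{u+1}\le\lceil\log k_u\rceil^3\le(1+3\log6+3\log t_u)^3\le(6\log t_u)^3.$$

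Thus $t_u>1$ for all $u<J$, which gives $J\le\log^* n$.

The second assertion is trivial for $d=0$. Otherwise, for each $u<d$, apply Proposition 2 to the original plan $x$ with $k'=k_u$, and substitute the result for $x|_{(k_{u+1},k_u]}$. Since $k_{u+2}\le k_{u+1}/2$, each label belongs to at most two of the ranges $(k_{u+1}/2,k_u]$. Each of the $d$ ceilings adds less than one. The new load at any time $\tau$ is therefore less than

$$(1+2\varepsilon)L_x(\tau)+d\le m+1+d.\qquad∎$$

The remaining $k_J$ ships can be handled by known ideas. The next proof uses the logarithmic discrepancy bound for three permutations [3], which was connected to bin packing in [6]. Starts, ends and lengths are also treated as three separate lists in [5, 15].

**Proposition 4.** *If $x$ serves $\{1,\dots,k\}$, we can find in polynomial time an integral plan $y$ serving the same ships with $L_y\le L_x+O(\log(k+1))$.*

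*Proof.* Order the stays of positive weight in three ways: by left endpoint, by right endpoint and by label. We round $x$ while nearly preserving the weight of every prefix of each order.

For each order and each $q=0,\dots,k$, fix the weight of the longest prefix of weight at most $q$, and of the next prefix if there is one. Replace $x$ by a basic nonnegative solution of these equations. It has at most $6(k+1)$ positive coordinates. A prefix whose weight was in $(q-1,q]$ lies between two fixed prefixes with weights in that range, so its weight changes by less than one.

Now suppose that $f\ge12$ coordinates are fractional. In each order, divide them into $\lceil f/12\rceil$ consecutive groups of size at most $12$. Fix all group sums, confine each coordinate between its floor and ceiling, and move to a vertex. At most $3\lceil f/12\rceil\le f/2$ coordinates remain fractional, and each prefix changes by less than $12$. Repeat, and round down when fewer than $12$ fractional coordinates remain.

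We obtain an integral plan $y$ whose prefix weights differ from the original ones by at most an integer $D=O(\log(k+1))$. The load at $\tau$ is the weight of the stays with $l<\tau$ minus the weight of those with $r<\tau$. Hence $L_y\le L_x+2D$. Also $y[j]\ge j-D$ for $j\le k$. Add $D$ copies of a stay of ship $1$ and relabel. The resulting plan has $L_y\le L_x+3D$. ∎

**Theorem 1.** *Any plan that serves $N$ with load at most $m+\frac12$ can be converted in polynomial time into a schedule on*

$$m+\log^* n+O(\log(m+1))$$

*berths. In particular, $\mathrm{opt}(z)$ is at most this number whenever $\lambda(z)\le m$ or $\gamma(z)\le m$.*

*Proof.* Apply Proposition 3 with $d=J$. Apply Proposition 4 to the labels at most $k_J\le2A^3$, and color. ∎

We next show that the iterated logarithm is needed, even for the stronger relaxation. Forcing overlap by descending a tree of nested intervals is a technique of [4]. The closest construction is Ripatti's [15], which also confines a job to its node by counting the jobs that can cross certain cuts. It gives an additive gap for bin packing, where the ratio of the optimum to the relaxation is bounded. Tides allow us to keep the relaxation near one berth.

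**Theorem 2.** *For every integer $D\ge1$ there are an instance and a deadline $z$ with*

$$\gamma(z)\le1+\frac1D,\qquad \mathrm{opt}(z)\ge D+1,\qquad \log^* n\le D+o(D).$$

*Consequently, for every fixed $m\ge2$, the largest value of $\mathrm{opt}(z)$ over $n$-ship instances with $\gamma(z)\le m$ is $(1+o(1))\log^* n$. The same holds with $\lambda$ in place of $\gamma$.*

*Proof. Construction.* Let $Q=D(D+1)$. We build a rooted tree with all leaves at depth $D+1$, numbering its internal nodes $1,2,\dots$ in breadth-first order. Node $j$ has $q_j$ children, where

$$R_j=1+D(q_1+\dots+q_{j-1}),\qquad q_j=3QR_j.$$

Going backwards through the internal nodes, define

$$u_j=4\Big(1+\sum_{j'>j}q_{j'}u_{j'}\Big).$$

Place the root at time $0$. Place the children of node $j$ at offsets $0,u_j,\dots,(q_j-1)u_j$ from its position. A leaf at position $s$ gives the high-tide period $[s,s+1]$. The deadline is the end of the last period. For each internal node $j$, create $R_j$ ships of *type* $j$ with attention time $3u_j/2$.

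The *span* of a node is the left-open interval from its position to the end of the last period in its subtree. Every child of $j$, and every internal node numbered after $j$, has a span of length at most $u_j/4$. In particular, the spans of consecutive children are separated by gaps of positive length.

*Integral bound.* Suppose there is a schedule on $D$ berths. We claim that, for every $j$, some stay of type $j$ contains the span of a child of $j$.

The endpoints of a stay of type $j$ lie in the periods of two distinct leaves. Let $j'$ be their lowest common ancestor. We cannot have $j'>j$, since the span of $j'$ would be too short. If $j'<j$, the stay covers a gap between consecutive children of $j'$. There are at most $q_1+\dots+q_{j-1}$ such gaps, and each is covered by at most $D$ stays. By the choice of $R_j$, some stay of type $j$ has $j'=j$. Its endpoints cannot lie under consecutive children, as its length would then be at most $5u_j/4$. This proves the claim.

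Starting at the root, repeatedly move to a child given by the claim. We find $D+1$ stays of different types, all containing the span of the final leaf. This is a contradiction.

*Fractional bound.* We generate a random configuration by processing the root. To process an internal node $j$, divide its children into $Q$ groups of $3R_j$ consecutive children, and choose one group uniformly. Divide that group into $R_j$ consecutive triples. For each triple, serve a ship of type $j$ from the position of the first child to that of the third. Both positions start high-tide periods, and they are $2u_j$ apart. Then process the internal children outside the chosen group.

All stays produced are disjoint. An internal node of depth $d\le D$ is processed with probability $(1-1/Q)^d\ge1-D/Q=D/(D+1)$, and then all its ships are served. Multiplying the probabilities of the configurations by $1+1/D$ gives a feasible solution of (2).

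*Size.* Let $B=3QD+1$. By induction, $1+q_1+\dots+q_j\le B^j$. If $V_d$ counts the nodes of depth at most $d$, then $V_0=1$, $V_{d+1}\le B^{V_d}$ and $n\le V_{D+1}$. Put $U_d=2V_d\log B$. Since $2\log B\le B$, we have $U_{d+1}\le2^{U_d}$. Therefore

$$\log^* n\le D+1+\log^*(2\log B)=D+o(D).$$

Given any large $n$, take the largest $D$ whose instance has at most $n$ ships. The size bound for $D+1$ gives $D\ge(1-o(1))\log^* n$. Pad the instance with ships of attention time $1/n$. Every configuration above leaves some period untouched, since $Q\ge2$, and all the added ships fit there. Thus both bounds persist. Theorem 1 gives the matching upper bound. ∎

Theorem 1 also needs some term that grows with $m$. With a single period, the additive gap can be $\Omega(\sqrt{\log m/\log\log m})$ on instances with $n=O(m)$ [15].

## 4. Algorithms

By Theorem 2, comparing a schedule with (1) or (2) cannot give a guarantee independent of $n$. Proposition 3 shows that it is enough to find a plan in which a few of the longest ships are already integral.

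We first need a way to compute plans in continuous time. The method is standard: it combines knapsack-style profit rounding with Blackwell's approachability argument [2]. A *window* is an interval $(\alpha,\beta]$. A *route* in a window is a set of at most $n$ disjoint stays contained in it, possibly with repeated labels. Given a list of windows, a *selection* is an integral plan obtained by adding one route from each window.

**Proposition 5.** *Consider $q$ windows with rational endpoints, rationals $b_1,\dots,b_n$, and a rational $\eta\in(0,1]$. Suppose that some selection $y$ satisfies $y[j]\ge b_j$ for all $j$. In time polynomial in the input size and $1/\eta$, we can find a convex combination $x$ of selections with $x[j]\ge b_j-\eta$ for all $j$.*

*Proof.* We may assume $q\ge1$ and $0\le b_j\le W$, where $W=qn$. Given $d\ge0$ with $\sum_jd_j=1$, we first show how to find a selection $y$ with

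$$\sum_jd_j\,y[j]\ge\sum_jd_jb_j-\eta/2. \tag{6}$$

The left side gives a stay with label $i$ the profit $\sum_{j\ge i}d_j\le1$. Round these profits down to multiples of $\eta/(2W)$. Any selection loses at most $\eta/2$, so it suffices to maximize the rounded profit in each window.

This is done by dynamic programming. For each number of stays and each total rounded profit, store the earliest time at which such a route can end. The recursion is valid because the earliest end of a stay of ship $i$ starting at or after $\tau$ is nondecreasing in $\tau$. That end is found by moving forward to high tide, adding $a_i$, and moving forward to high tide again.

Start with $d^0=0$. In round $t$, take a selection $y^t$ satisfying (6) for the normalization of $d^{t-1}$, or any selection if $d^{t-1}=0$. Set

$$g^t_j=b_j-\eta/2-y^t[j],\qquad d^t_j=\max\{0,\,d_j^{t-1}+g_j^t\}.$$

We have $\langle d^{t-1},g^t\rangle\le0$ and $|g^t_j|\le2W$, so $\|d^t\|_2^2\le4nW^2t$. Also $d^t\ge g^1+\dots+g^t$. After $\lceil16nW^2/\eta^2\rceil$ rounds, every coordinate of the average of the $g^t$ is at most $\eta/2$. The average of the $y^t$ is the required plan. ∎

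Trying every high-tide period for each of the longest ships would not take polynomial time, because their number grows with $n$. The next proof builds a much smaller set of candidate times, whose size is bounded independently of the number of periods.

**Proposition 6.** *Let $0\le k\le n$, and suppose that $\mathrm{opt}(z)\le m$. In time $(mk\log n+2)^{O(mk)}|\mathcal I|^{O(1)}$ we can find a plan that serves $N$, has load at most $m+\frac12$, and is integral on the labels $1,\dots,k$.*

*Proof.* Let $\eta=1/(12m)$. It suffices to find a plan $x$ and an integral plan $y^0\le x$ serving $\{1,\dots,k\}$ such that

$$L_x\le m+\eta,\qquad x[j]\ge(1-3\eta)j\quad\text{for all }j. \tag{7}$$

Indeed, $x/(1-3\eta)-y^0$ can then be relabeled to serve $(k,n]$. Adding $y^0$ back gives the required plan, with load at most $(m+\eta)/(1-3\eta)\le m+\frac12$.

For $k=0$, apply Proposition 5 with $m$ copies of the window $(s_1,z]$ and $b_j=j$. From now on let $k\ge1$ and $k'=24mk$. Call the ships $i\le k'$ *long*.

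*Step 1: candidate times.* For a ship $i$, let $g_0=s_1$, and let $g_u$ be the earliest end of a stay of $i$ starting at or after $g_{u-1}$. Suppose that this defines $g_1,\dots,g_{\nu_i}$ and no further term. The corresponding $\nu_i$ stays are disjoint. Every stay $(l,r]$ of length at least $a_i$ contains one of these points: if $g_u$ is the last term not exceeding $l$, then $g_{u+1}$ exists and $l<g_{u+1}\le r$.

Let $F=12m(1+\lceil\log n\rceil)$. Call ship $i$ *abundant* if $\nu_i\ge Fi$, and *scarce* otherwise. This test requires at most $Fi$ terms. For each abundant ship $i$, give weight $1/(Fi)$ to each of its first $Fi$ stays. The resulting plan $x^a$ serves the abundant ships and has load at most $\sum_i1/(Fi)\le\eta$.

Let *class* $c\ge0$ consist of the scarce ships in $[2^c,2^{c+1})$, and let $\delta=\eta/(4k')$. For each nonempty class, take the sequence of its last ship. Put into a set $P$ the terms whose index is a positive multiple of $\lfloor\delta2^c\rfloor+1$. Each class contributes at most $2F/\delta$ points. Finally, add $s_1$ and $z+1$. Then $|P|\le(mk\log n+2)^{O(1)}$.

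An interval avoiding $P$ contains at most $\delta2^c$ terms of the sequence chosen for class $c$. Every stay of a ship of that class contains such a term. Therefore

$$\text{an interval avoiding }P\text{ contains at most }\delta2^c\text{ disjoint stays of class }c. \tag{8}$$

*Step 2: enumeration.* A *block* consists of a berth, an interval $(\alpha,\beta]$ with $\alpha,\beta\in P$, and an ordered list of long ships. Enumerate all collections of at most $k$ blocks such that

- blocks at the same berth are disjoint;
- no ship is listed twice;
- the ships $1,\dots,k$ are all listed.

There are $(mk'|P|)^{O(k')}$ collections, which is within the stated time bound.

For each collection, schedule every list in order, as early as possible from $\alpha$. Discard the collection if a list cannot be completed by $\beta$. Otherwise let $y$ be the resulting integral plan. At each berth, remove the blocks from $(s_1,z+1]$ and take the connected components that remain as windows. There are at most $m+k$ windows in total. Run the algorithm of Proposition 5 with

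$$b_j=(1-2\eta)j-y[j]-x^a[j],$$

and check whether it returns a plan $x^w$ with $x^w[j]\ge b_j-\eta$ for all $j$.

If it does, take $x=y+x^a+x^w$ and $y^0=y|_{\{1,\dots,k\}}$. The blocks and windows of each berth are disjoint, so $y+x^w$ has load at most $m$. Hence (7) holds.

*Step 3: some collection succeeds.* Fix a schedule on $m$ berths. Call a point of $P$ *free* at a berth if no stay of a long ship at that berth contains it. The points $s_1$ and $z+1$ are always free. Consecutive free points divide $(s_1,z+1]$ into segments $(\alpha,\beta]$, and the stay of each long ship lies in one segment of its berth.

Take as blocks the segments containing the stay of one of the ships $1,\dots,k$. In each block, list all its long ships in their scheduled order. This collection is enumerated and is not discarded. Every long ship is either listed or lies in a window.

Call a ship *lost* if it is scarce, is not listed, and does not lie in a window of its berth. A lost ship has index greater than $k'$, and its stay meets a block $(\alpha,\beta]$ of its berth. There are two cases.

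- *The stay contains $\alpha$ or $\beta$.* There are at most $2k=\eta k'$ such ships. Their indices exceed $k'$, so at most $\eta j$ of them have index at most $j$.
- *The stay lies in $(\alpha,\beta)$.* Removing the stays of long ships from these open intervals leaves at most $k'+k\le2k'$ intervals over all blocks. None contains a point of $P$, since $\alpha$ and $\beta$ are consecutive free points. By (8), at most $2k'\delta2^c=\eta2^c/2$ ships of class $c$ are lost in this way. Summing over $2^c\le j$, at most $\eta j$ of them have index at most $j$.

Every ship is abundant, listed, contained in a window, or lost. Hence the stays contained in windows form a selection with at least $b_j$ stays of label at most $j$, for every $j$. Proposition 5 therefore succeeds for this collection. ∎

**Theorem 3.** *Let $\mathcal I$ be a feasible instance of BAPT, with arbitrary high-tide periods, and let $z^*$ be its optimal makespan on $m$ berths. A schedule with makespan at most $z^*$ can be computed deterministically*

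*(a) on $m+O(\log(m+1))$ berths, in time $|\mathcal I|^{O(1)}$;*

*(b) on $m+2$ berths, in time $2^{\mathrm{poly}(m)}|\mathcal I|^{O(1)}$;*

*(c) on $m+1$ berths, in time $2^{\mathrm{poly}(m,\log n)}|\mathcal I|^{O(1)}$.*

*Proof.* Instances with $n<4$ are solved directly. We first treat a fixed deadline $z$ with $\mathrm{opt}(z)\le m$.

For $d\le J$, apply Proposition 6 with $k=k_d$, and then Proposition 3. The result is an integral plan serving $N$ with load less than $m+d+1$. Coloring gives a schedule on $m+d$ berths.

For (c), take $d=\min\{1,J\}$. By (5), $k_d\le\max\{2A^3,A\lceil\log n\rceil^2\}$, which gives the stated time.

For (b), take $d=\min\{2,J\}$. Now $k_d$ is bounded by a polynomial in $m$ and $\log\log n$. For an absolute constant $c$, the logarithm of the first factor in the running time of Proposition 6 is at most

$$c\,(m+\log\log n)^c\le c(2m)^c+c(2\log\log n)^c=c(2m)^c+O(\log n).$$

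For (a), use (b) if $c(2m)^c\le\log n$, since it then runs in polynomial time. Otherwise $\log^* n=O(\log(m+1))$, and we apply Proposition 6 with $k=0$, followed by Theorem 1.

It remains to find the deadline. Scale the data to integers. Then $z^*$ is an integer, since starting and ending every stay as early as possible gives integer times. For any integer $z$, we can run the chosen procedure and verify its output. It succeeds for every $z\ge z^*$ and fails for $z=s_1$. Binary search in $[s_1,e_p]$ finds a $z$ for which it succeeds while failing for $z-1$. Hence $z\le z^*$. ∎

**Corollary 1.** *Given a deadline $z$ that some number of berths can meet, we can find in polynomial time a schedule on at most*

$$\min\{3\,\mathrm{opt}(z),\ \mathrm{opt}(z)+O(\log(\mathrm{opt}(z)+1))\}$$

*berths. No factor smaller than $2$ is achievable in polynomial time unless P = NP.*

*Proof.* Choose a constant $m_0$ beyond which the bound in (a) is at most $3m$. Run the fixed-deadline procedure of (a) for $m=1,\dots,n$, and that of (b) for $m\le m_0$. Keep the best valid schedule. Since $m+2\le3m$, the runs with $m=\mathrm{opt}(z)$ give both bounds. The last assertion is Proposition 1 with $m=1$. ∎

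## 5. Concluding remarks

Tides affect relaxations and algorithms differently. For fixed $m\ge2$, even a complete description of the single-berth schedules leaves a worst-case gap of $(1+o(1))\log^* n$ berths. Keeping only $\mathrm{poly}(m,\log\log n)$ of the longest ships integral reduces this gap to at most two. These are worst-case results: the constants are large, the instances of Theorem 2 are far from physical tides, and we have run no computational experiments.

Theorem 3 leaves limited room for improvement. Spare berths cannot be avoided, by Proposition 1. A constant number of them cannot be achieved in polynomial time for unrestricted $m$ unless P = NP, because every constant additive error is NP-hard already for bin packing [13]. Any improvement in the order of the error in part (a) would improve the bound of [9].

The main question specific to tides that remains is whether one spare berth suffices in polynomial time for each fixed $m$. Part (c) gives quasi-polynomial time, and a positive answer would lower the factor $3$ in Corollary 1 to the optimal value $2$.
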